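# Tensor train ranks of the pathwise robust Duncan–Mortensen–Zakai equation, uniformly in the observation path

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the low rank of the filtering density is itself pathwise robust: does one tensor train rank give $L^1$ accuracy $\varepsilon$ for all observation paths? We study the pathwise robust Duncan–Mortensen–Zakai equation on a $d$-dimensional cube with zero boundary values, unit noise covariances, smooth time-independent coefficients, a product initial density, and sensors that are sums of univariate functions. The answer depends on two objects from the theory of estimation algebras, the Wong matrix $\omega$ and the function $\eta=|f|^2+\operatorname{div}f+|h|^2$. Our lower bounds need a saturation condition on the sensors, which holds, for example, when the phase of every coordinate is observed. If $\omega\not\equiv0$, no finite rank suffices for any $\varepsilon<1$. If $\omega\equiv0$ and $\eta$ is not a sum of univariate functions, the rank needed at a fixed time is $\varepsilon^{-1/2}$ up to logarithms. In the remaining case it is $O(\varepsilon^{-\delta})$ for every $\delta>0$, uniformly in time. For gradient chains with bounded interactions of finite range, rank $(d/\varepsilon)^{1/2+o(1)}$ suffices at a fixed time. This is sharp for $\varepsilon\le1/d$ when neighbouring blocks are uniformly coupled. In the first two cases, the rank is also unbounded in time along almost every observation path.

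**Keywords:** nonlinear filtering, DMZ equation, tensor train rank, Wong matrix, total positivity, bilinear control.

**MSC:** 93E11, 65F55, 41A63, 93B05.

## 1 Introduction

Nonlinear filtering recovers a hidden state $x_t\in\mathbb R^d$ from a noisy record $y_t\in\mathbb R^m$. We consider the model
$$dx_t=f(x_t)\,dt+dv_t,\qquad dy_t=h(x_t)\,dt+dw_t,\qquad y_0=0,\tag{1}$$
with independent standard Brownian motions $v$ and $w$. The unnormalized conditional density solves the Duncan–Mortensen–Zakai (DMZ) equation. Its pathwise robust form (PR-DMZ) makes sense for every continuous path $y$ [6, 24]. For computation, it is posed on a cube with zero boundary values.

Tensor train (TT) solvers for the DMZ equation were developed in [13, 14, 15], and their cost is governed by the TT rank. Meng, Wang, Yau and Zhang [14] combine Sobolev estimates with the approximation theory of [4] to obtain ranks $O(\varepsilon^{-2/(k-2)})$ in $L^2$, where $k$ is the order of the estimate. Their constants depend on $\max_t|y_t|$. They also use the fact that, if the sensors are sums of univariate functions, the observation update is a multiplication by a function of rank one.

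Other rank bounds exploit structure. Rohrbach et al. [19] treat Gaussian densities, and apply their bounds to filtering through Kalman covariances. Gelß et al. [10] obtain ranks independent of $d$ for bounded nearest neighbour operators on finite state spaces. Neither result controls a nonlinear filter driven by an arbitrary record, which acts as a time-dependent potential of unlimited size.

An update of rank one never raises the rank at the moment when it is applied. This suggests a question: *is there a rank that works for all observation paths?* Let $R_T(\varepsilon)$ be the least rank that approximates the normalized solution at time $T$ to $L^1$ accuracy $\varepsilon\in(0,1)$, whatever the path. We answer the question in terms of
$$\omega_{ij}=\partial_if_j-\partial_jf_i,\qquad \eta=|f|^2+\operatorname{div}f+|h|^2 .$$
These quantities are familiar from the classification of finite dimensional filters [3, 22, 23].

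Call a function *additive* if it is a sum of univariate functions. Suppose that $d\ge2$, the coefficients are smooth, the sensors are additive, and the initial density is a product. If the sensors are also *saturating* (Definition 5.1), the following trichotomy holds.

| Model | $R_T(\varepsilon)$ | Theorems |
|---|---|---|
| $\omega\not\equiv0$ | $\infty$ | 5.3 |
| $\omega\equiv0$, $\eta$ not additive | between $c\,\varepsilon^{-1/2}$ and $C\varepsilon^{-1/2}\log^{3d/2}(2/\varepsilon)$ | 4.2, 5.6 |
| $\omega\equiv0$, $\eta$ additive | $O(\varepsilon^{-\delta})$ for all $\delta>0$, uniformly in $T$ | 4.2 |

The upper bounds do not need saturation, and the lower bounds hold for any initial density. For $d=2$ there is no logarithm. The exponent $1/2$ does not improve even for analytic coefficients, so no regularity theory can give a better path-independent rate.

For gradient chains with bounded interactions of finite range we prove $R_T(\varepsilon)\le(d/\varepsilon)^{1/2+o(1)}$ (Theorem 4.4). With saturating sensors and uniformly coupled blocks, a matching lower bound holds for $\varepsilon\le 1/d$ (Theorem 5.6). The worst case also shows up in practice: in the first two rows of the table, the rank is almost surely unbounded as $t\to\infty$ (Theorem 5.7). To our knowledge, rank bounds for nonlinear filters that are uniform in the path have not been given before.

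For the upper bounds we replace Sobolev norms by a mixed variation norm, which total positivity [12] controls for all paths at once. The passage from mixed regularity to low rank follows Temlyakov [21] and Schneider and Uschmajew [20]. For chains we add Maurey's sampling argument [17] and a cluster expansion in the spirit of Hastings [11].

For the lower bounds we view $y$ as a control, as in the support theorem of [5]. The saturation method is due, in the bilinear setting, to Duca and Nersesyan [7], and was carried over to the heat equation by Duca, Pozzoli and Urbani [8]. Reachable operators and the generation of flows are taken from Beauchard and Pozzoli [1, 2]; see [18] for magnetic Schrödinger equations. In [8] the controls themselves generate all potentials. Here they generate only additive ones, and every correlation has to be extracted from $\omega$ or $\eta$.

Section 2 fixes the setting. Section 3 contains the a priori estimate, and Section 4 the upper bounds. Section 5 proves the lower bounds. Examples and conclusions are given in Sections 6 and 7.

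## 2 Preliminaries

### 2.1 Pathwise robust DMZ model

Let $d\ge2$ and $\Omega=I_1\times\dots\times I_d$, with bounded open intervals $I_k$. The following assumption holds throughout.

**Assumption 2.1.** The functions $f$ and $h$ are smooth on $\overline\Omega$, every component of $h$ is additive, and $\sigma_0\in L^2(\Omega)$ is a probability density.

Let $\mathcal L_0u=\frac12\Delta u-\operatorname{div}(fu)-\frac12|h|^2u$ with Dirichlet conditions, and let $P_t=e^{t\mathcal L_0}$ on $L^2(\Omega)$. For $t>0$ the function $P_t\sigma_0$ is continuous and positive in $\Omega$. For smooth $\psi$,
$$e^{-\psi}\mathcal L_0e^{\psi}=\mathcal L_0+\nabla\psi\cdot(\nabla-f)+\tfrac12\Delta\psi+\tfrac12|\nabla\psi|^2.\tag{2}$$
The cube is simply connected, so $\omega\equiv0$ if and only if $f=\nabla U$ for some $U$. In that case (2) gives
$$P_t=e^{U}e^{t(\Delta-\eta)/2}e^{-U}.\tag{3}$$

The PR-DMZ equation is
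$$u_t=e^{-h\cdot y_t}\mathcal L_0(e^{h\cdot y_t}u)=\tfrac12\Delta u+F\cdot\nabla u+Ju,\qquad u|_{\partial\Omega}=0,\quad u(0)=\sigma_0.\tag{4}$$
For bounded measurable $y$, the coefficients $F$, $\operatorname{div}F$ and $J$ are bounded. Hence (4) has a unique variational solution. It is nonnegative and never vanishes identically (Appendix A). With $\mathcal N(v)=v/\int v$, the filtering density is
$$\pi_T^y=\mathcal N\big(e^{h\cdot y_T}u(T)\big).$$
Let $\mathcal K_T$ be the $L^1$ closure of the set of all $\pi^y_T$ with $y$ continuous and $y_0=0$.

Put $\mathcal H_0=\operatorname{span}\{1,h_1,\dots,h_m\}$. A *word* of duration $\tau_1+\dots+\tau_n$ is an operator
$$\mathcal W=e^{\phi_n}P_{\tau_n}\cdots e^{\phi_1}P_{\tau_1}e^{\phi_0},\qquad \phi_j\in\mathcal H_0,\quad\tau_j>0,\quad n\ge0 .$$
These are the iterates of the Yau–Yau algorithm [24].

**Lemma 2.2.** *The density $\pi^y_T\in L^1$ depends continuously on $(\sigma_0,y)\in L^2\times C[0,T]$. Moreover, $\mathcal K_T$ is the $L^1$ closure of the densities $\mathcal N(\mathcal W\sigma_0)$, where $\mathcal W$ has duration $T$.*

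*Proof.* The difference of two solutions $u,u'$ solves (4) with forcing $(F-F')\cdot\nabla u'+(J-J')u'$. By the energy inequality, $u(T)$ is therefore continuous in $L^2$ under $L^2$ convergence of $\sigma_0$ and bounded a.e. convergence of $y$.

If $y$ is a step function, then $e^{h\cdot y_T}u(T)=\mathcal W\sigma_0$ for the word given by the initial value and the jumps of $y$. Every word of duration $T$ arises in this way, up to a constant factor. Finally, step functions and continuous paths starting at $0$ approximate each other boundedly a.e., with the same value at $T$. ∎

### 2.2 Polyadic norm

For a function on an interval, put $\|g\|_{BV}=\sup|g|+\operatorname{Var}g$. This norm is submultiplicative. A *monomial* in finitely many real variables is a product $\prod_kg_k(x_k)$ with $\|g_k\|_{BV}\le1$. Define
$$\|G\|_{\mathcal A}=\inf\Big\{\sum_\nu c_\nu:\ G=\sum_{\nu\ge1} c_\nu G_\nu,\ c_\nu\ge0,\ G_\nu\text{ monomials}\Big\}.$$
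Then $\sup|G|\le\|G\|_{\mathcal A}$ and $\|GG'\|_{\mathcal A}\le\|G\|_{\mathcal A}\|G'\|_{\mathcal A}$. In particular, $\|e^G\|_{\mathcal A}\le e^{\|G\|_{\mathcal A}}$. A smooth function on a closed cube has finite norm, as one sees from the Fourier series of a smooth periodic extension.

### 2.3 Tensor train format

Let $\mathcal T_r$ be the set of functions $G_1(x_1)\cdots G_d(x_d)$, where the $G_k$ are integrable matrix-valued functions with at most $r$ rows and columns. We use two standard facts [16].

* An element of a tensor product of finite dimensional spaces lies in $\mathcal T_r$ if and only if it has rank at most $r$ across each cut $(x_1,\dots,x_k\,|\,x_{k+1},\dots,x_d)$.
* The rank does not increase when we multiply by a product function, fix or integrate out variables, or integrate over the cells of a product grid.

For $0<\varepsilon<1$, set
$$r_\varepsilon(p)=\min\{r\ge1:\operatorname{dist}_{L^1}(p,\mathcal T_r)\le\varepsilon\},\qquad R_T(\varepsilon)=\sup_y r_\varepsilon(\pi_T^y).$$
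The set $\{p:r_\varepsilon(p)\le r\}$ is closed. So $R_T(\varepsilon)$ is also the supremum of $r_\varepsilon$ over $\mathcal K_T$. By Lemma 2.2, it is the essential supremum under any observation law with full support.

We write $\|\cdot\|_*$ for the nuclear norm of a matrix. It is at most the sum of the moduli of the entries. Hence, for the $N\times N$ identity matrix,
$$\|\mathrm{Id}/N-Q\|_{\ell^1}\ge\|\mathrm{Id}/N-Q\|_*\ge1-r/N\qquad\text{if }\operatorname{rank}Q\le r.\tag{5}$$

## 3 A priori estimate uniform in the observation path

**Assumption 3.1.** The drift is $f=\nabla U$, and $\sigma_0$ is a product density.

Fix smooth functions $U^\circ$ and $\eta^\circ$ such that $U-U^\circ$ and $\eta-\eta^\circ$ are additive. Only $U^\circ$ and $\eta^\circ$ enter the estimate. In particular, sensors that each depend on one coordinate do not enter it at all.

**Theorem 3.2 (A priori estimate).** *Under Assumption 3.1, every element of $\mathcal K_T$ is an $L^1$ limit of densities $\rho\,\Theta/Z$ of the following form. There are $\tau_1,\dots,\tau_N>0$ with sum $T$, and a random sequence $X=(X_0,\dots,X_N)$ in $\Omega$ whose $d$ coordinate sequences are independent. The function $\rho$ is the density of $X_N$, and*
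$$\Theta(x)=\mathbb E[e^W\mid X_N=x],\qquad Z=\mathbb E e^W,\qquad W=U^\circ(X_N)-U^\circ(X_0)-\frac12\sum_{j=1}^N\tau_j\eta^\circ(X_j).$$
*For every function $G$ of the coordinates of $X_0,\dots,X_N$,*
$$\big\|\mathbb E[G(X)\mid X_N=\cdot\,]\big\|_{\mathcal A}\le\|G\|_{\mathcal A}.\tag{6}$$
*In particular, $\|\Theta/Z\|_{\mathcal A}\le\exp\big(4\|U^\circ\|_{\mathcal A}+T\|\eta^\circ\|_{\mathcal A}\big)$.*

*Proof.* By Lemma 2.2 it suffices to consider $\mathcal W\sigma_0$ for a word $\mathcal W$. Insert (3). The factors $e^{\pm U}$ cancel, except at the two ends. Let $Q_\tau=e^{\tau\Delta/2}$ be the Dirichlet heat semigroup. By Trotter's formula, $\mathcal W\sigma_0$ is an $L^2$ limit of functions
$$e^{U^\circ}\big(e^{\phi_N-\tau_N\eta^\circ/2}Q_{\tau_N}\big)\cdots\big(e^{\phi_1-\tau_1\eta^\circ/2}Q_{\tau_1}\big)e^{\phi_0-U^\circ}\sigma_0,$$
with continuous additive $\phi_j$. Give $X$ the density proportional to
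$$(e^{\phi_0}\sigma_0)(X_0)\prod_{j=1}^NQ_{\tau_j}(X_j,X_{j-1})\,e^{\phi_j(X_j)}.$$
Every factor is a product over the coordinates, so the coordinate sequences are independent. The function displayed above is proportional to $\rho\Theta$.

Now fix one coordinate and drop it from the notation. The reversed sequence is a Markov chain with kernels
$$B_j(x,dz)\propto Q_{\tau_j}(x,z)\,\mu_{j-1}(z)\,dz,\qquad \mu_0=e^{\phi_0}\sigma_0,\quad\mu_j=e^{\phi_j}Q_{\tau_j}\mu_{j-1}.$$
By the Karlin–McGregor formula [12], the Dirichlet heat kernel of an interval satisfies
$$Q_\tau(x,z)Q_\tau(x',z')\ge Q_\tau(x,z')Q_\tau(x',z)\qquad(x<x',\ z<z').$$
Thus, for $x<x'$, the density of $B_j(x',\cdot)$ with respect to $B_j(x,\cdot)$ is nondecreasing, whatever $\mu_{j-1}$ is. So $B_j$ maps a bounded nondecreasing function to a nondecreasing function with no larger oscillation. By the Jordan decomposition, $\|B_jg\|_{BV}\le\|g\|_{BV}$.

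It follows that
$$\mathbb E\Big[\prod_jg_j(X_j)\,\Big|\,X_N=\cdot\,\Big]=g_NB_N\big(g_{N-1}\cdots B_1g_0\big)$$
has $BV$ norm at most $\prod_j\|g_j\|_{BV}$. By independence of the coordinates, conditional expectation maps monomials to monomials. This proves (6). The last claim follows from $\|\Theta\|_{\mathcal A}\le e^{\|W\|_{\mathcal A}}$ and $Z\ge e^{-\|W\|_{\mathcal A}}$. ∎

## 4 Sparse approximation for gradient drifts

### 4.1 Fixed dimension

**Lemma 4.1.** *Let $\rho$ be a product probability density in $n$ variables, let $\|G\|_{\mathcal A}<\infty$, and let $L\ge1$ be an integer. There is a step function $\tilde G$ on a product grid, of TT rank at most $(2L)^n2^{L/2}$, such that*
$$\|G-\tilde G\|_{L^1(\rho)}\le2(2L)^n2^{-L}\|G\|_{\mathcal A}.$$
*For $n=2$, rank $2^{L+1}$ gives error at most $4^{-L}\|G\|_{\mathcal A}$.*

*Proof.* In each variable, let $\Pi_l$ be the conditional expectation on the partition into $2^l$ intervals of equal mass. Then $\|g-\Pi_lg\|_1\le2^{-l-1}\operatorname{Var}g$. Put $\Delta_0=\Pi_0$ and $\Delta_l=\Pi_l(I-\Pi_{l-1})$, so that $\|\Delta_lg\|_1\le2^{-l}\|g\|_{BV}$.

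For a multi-index $\mathbf l$, let $\Delta_{\mathbf l}=\bigotimes_k\Delta_{l_k}$. Then $\|\Delta_{\mathbf l}G\|_1\le2^{-|\mathbf l|}\|G\|_{\mathcal A}$, and $G=\sum_{\mathbf l}\Delta_{\mathbf l}G$ in $L^1(\rho)$. The function $\Delta_{\mathbf l}G$ is a tensor of size $2^{l_1}\times\dots\times2^{l_n}$, so its rank across any cut is at most $2^{|\mathbf l|/2}$.

Take $\tilde G=\sum_{|\mathbf l|\le L}\Delta_{\mathbf l}G$. This sum has at most $(2L)^n$ terms. For the error, use
$$\sum_{|\mathbf l|>L}2^{-|\mathbf l|}\le2^{1-L}\sum_{\mathbf l}2^{-|\mathbf l|/L}=2^{1-L}(1-2^{-1/L})^{-n}\le2^{1-L}(2L)^n.$$
For $n=2$, take $\tilde G=G-\big((I-\Pi_L)\otimes(I-\Pi_L)\big)G$ instead. ∎

**Theorem 4.2.** *Let Assumption 3.1 hold.*

1. *We have $R_T(\varepsilon)\le C\varepsilon^{-1/2}\log^{3d/2}(2/\varepsilon)$, where $C$ depends only on $d$, $T$, $\|U^\circ\|_{\mathcal A}$ and $\|\eta^\circ\|_{\mathcal A}$. For $d=2$ the logarithm can be dropped.*
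2. *If $\eta$ is additive, then $\sup_TR_T(\varepsilon)\le C_\delta\,\varepsilon^{-\delta}$ for every $\delta>0$.*

*Proof.* It suffices to treat the densities of Theorem 3.2. For (1), apply Lemma 4.1 to $\Theta/Z$ with $2^L\asymp\varepsilon^{-1}\log^d(2/\varepsilon)$, and multiply by $\rho$. For $d=2$, take $4^L\asymp\varepsilon^{-1}$.

For (2), take $\eta^\circ=0$ and $U^\circ=U$. Then $\Theta=e^U\,\mathbb E[e^{-U(X_0)}\mid X_N=\cdot\,]$ and $Z\ge e^{-2\sup|U|}$. For every $s$, Jackson's theorem gives polynomials of degree less than $n$ in each variable that approximate $e^{\pm U}$ uniformly to within $C_sn^{-s}$. Conditional expectation maps product functions to product functions. So $\Theta/Z$ is uniformly within $C_s'n^{-s}$ of a sum of $n^{2d}$ products. Choose $s\ge2d/\delta$. ∎

### 4.2 Chains of arbitrary length

**Assumption 4.3.** The coordinates are split into $n\ge2$ consecutive blocks $z_1,\dots,z_n$, each with at most $d_0$ coordinates. Moreover,
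$$U^\circ=\sum_{k<n}U_k(z_k,z_{k+1}),\qquad\eta^\circ=\sum_{k<n}\eta_k(z_k,z_{k+1}),\qquad\|U_k\|_{\mathcal A},\ \|\eta_k\|_{\mathcal A}\le M_0 .$$

The constant $M_0$ need not be small.

**Theorem 4.4.** *Under Assumptions 3.1 and 4.3, with $\Lambda=\log(2d/\varepsilon)$,*
$$R_T(\varepsilon)\le(d/\varepsilon)^{1/2}\exp\big(C\sqrt{\Lambda\log\Lambda}\big),$$
*where $C$ depends only on $d_0$, $M_0$ and $T$.*

*Proof.* Since $R_T$ is monotone in $\varepsilon$, we may assume that $\Lambda$ is large. Take $\rho\Theta/Z$ as in Theorem 3.2.

**Step 1: sampling.** Put $c=2\exp((2+T/2)M_0)$. We have $e^W=\prod_{k<n}K_k$, where $K_k$ depends only on the histories of blocks $k$ and $k+1$, and
$$K_k\ge1/c,\qquad\|K_k\|_{\mathcal A}<c.$$
So $K_k$ is $c$ times the mean of a random product $a_kb_k$. Here $a_k$ and $b_k$ are monomials in the histories of blocks $k$ and $k+1$, respectively. Draw $D$ copies $(a_k^i,b_k^i)$ for each $k$, all independent, and put
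$$\widehat K_k=\frac cD\sum_{i=1}^Da_k^ib_k^i,\qquad E_k=K_k-\widehat K_k.$$
Then $\|E_k\|_{\mathcal A}\le2c$. At each fixed point, the mean of $|E_k|$ over the samples is at most $c/\sqrt D$.

**Step 2: expansion.** For an interval of blocks $\Gamma=[s,t]$, define
$$G_\Gamma^{ii'}=\mathbb E\big[b_{s-1}^i\,E_s\cdots E_{t-1}\,a_t^{i'}\ \big|\ X_N=\cdot\,\big],$$
with $b_0^i=a_n^i=1$. This function depends only on $z_s,\dots,z_t$. Expand $\prod_k(\widehat K_k+E_k)$ and use the independence of the blocks. This gives
$$\Theta=\sum_{\Gamma_1<\dots<\Gamma_p}\Big(\frac cD\Big)^{p-1}\sum_{i_1,\dots,i_{p-1}}\ \prod_{\nu=1}^pG_{\Gamma_\nu}^{i_{\nu-1}i_\nu},\tag{7}$$
where the first sum runs over all partitions of $[1,n]$ into intervals, and $i_0=i_p=1$.

Fix integers $\ell$ and $L$. If $|\Gamma|>\ell$, put $\tilde G_\Gamma^{ii'}=0$. Otherwise, let $\tilde G_\Gamma^{ii'}$ be the approximation from Lemma 4.1. Let $\tilde\Theta$ be the right side of (7) with $\tilde G$ in place of $G$.

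Across a given cut, the terms that are split between two intervals have total rank at most $D$. Group the other terms by the interval that crosses the cut and by its two labels. This gives
$$\operatorname{rank}\tilde\Theta\le D+\ell^2D^2(2L)^{d_0\ell}2^{L/2}.\tag{8}$$

**Step 3: error.** Put $e_\Gamma=\max_{i,i'}\|\tilde G_\Gamma^{ii'}-G_\Gamma^{ii'}\|_{L^1(\rho)}$. Write $\tilde G=G+(\tilde G-G)$ in $\tilde\Theta$ and expand. Group the terms by the family $\mathcal F$ of intervals that carry the factor $\tilde G-G$. The empty family gives $\Theta$.

Fix a nonempty $\mathcal F$ and the labels at the ends of its members. Let $\Gamma'=[s,t]$ be a maximal interval not covered by $\mathcal F$. The sum over the partitions and inner labels of $\Gamma'$ recombines to
$$\mathbb E\big[b^i_{s-1}K_s\cdots K_{t-1}a^{i'}_t\ \big|\ X_N=\cdot\,\big].$$
Its $L^1(\rho)$ norm is at most $Z_{\Gamma'}=\mathbb E[K_s\cdots K_{t-1}]$. Summing over the end labels, with their weights $c/D$, costs at most $c^2$ for each member of $\mathcal F$. Since $K_k\ge1/c$, we also have
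$$Z\ge\prod_{\Gamma'}Z_{\Gamma'}\prod_{\Gamma\in\mathcal F}c^{-|\Gamma|-1}.$$
Therefore
$$\frac{\|\tilde\Theta-\Theta\|_{L^1(\rho)}}Z\le\sum_{\mathcal F\ne\emptyset}\prod_{\Gamma\in\mathcal F}c^{|\Gamma|+3}e_\Gamma\le\exp\Big(\sum_\Gamma c^{|\Gamma|+3}e_\Gamma\Big)-1.\tag{9}$$

**Step 4: parameters.** Take
$$\ell=\big\lceil\sqrt{\Lambda/\log\Lambda}\,\big\rceil,\qquad D=\big\lceil c^4e^{4\sqrt{\Lambda\log\Lambda}}\big\rceil .$$
If $|\Gamma|>\ell$, then $e_\Gamma\le\mathbb E|E_s\cdots E_{t-1}|$. The mean of this bound over the samples is at most $(c/\sqrt D)^{|\Gamma|-1}$. So for some choice of samples,
$$\sum_{|\Gamma|>\ell}c^{|\Gamma|+3}e_\Gamma\le dc^4\sum_{j\ge\ell}\Big(\frac{c^2}{\sqrt D}\Big)^j\le2dc^4e^{-2\Lambda}\le\frac\varepsilon4 .$$
If $|\Gamma|\le\ell$, then (6) gives $\|G_\Gamma^{ii'}\|_{\mathcal A}\le(2c)^\ell$. By Lemma 4.1,
$$\sum_{|\Gamma|\le\ell}c^{|\Gamma|+3}e_\Gamma\le2d\ell\,c^{\ell+3}(2c)^\ell(2L)^{d_0\ell}\,2^{-L}.$$
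This is at most $\varepsilon/4$ when $L=\lceil(\Lambda+C_1\sqrt{\Lambda\log\Lambda})/\log 2\rceil$ with $C_1$ large. Then (9) is at most $e^{\varepsilon/2}-1\le\varepsilon$, and (8) gives the stated rank. ∎

## 5 Lower bounds for the rank

In this section $\sigma_0$ need not be a product.

### 5.1 Saturating sensors

Consider the following rule for a vector space of smooth functions.

**(S)** If $\phi_1,\dots,\phi_n$, $\ \sum_i|\nabla\phi_i|^2$ and $\psi$ belong to the space, then so does $\nabla\phi_1\cdot\nabla\psi$.

**Definition 5.1.** Let $\mathcal H_\infty$ be the smallest vector space that contains $\mathcal H_0$ and obeys (S). Its elements are additive. We call $h$ *saturating* if $\mathcal H_\infty$ is uniformly dense in the continuous additive functions on $\overline\Omega$.

Examples are given in Section 6.

Let $\mathcal S_t$ be the set of bounded operators $A$ on $L^2(\Omega)$ with the following property: for every $v$ there are words $\mathcal W_n$, with durations tending to $t$, such that $\mathcal W_nv\to Av$. Let $\mathcal H$ be the set of $\phi\in L^\infty(\Omega)$ with $e^{s\phi}\in\mathcal S_0$ for all real $s$.

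We use the Trotter–Kato theorem in the following form [9, Section III.4]. Suppose that generators $A_\tau$ satisfy $\langle A_\tau v,v\rangle\le C\|v\|^2$ uniformly in $\tau$, and that $A_\tau v\to Av$ for all $v$ in a core of a generator $A$. Then $e^{A_\tau}\to e^A$ strongly.

**Lemma 5.2.**

1. *We have $\mathcal S_s\mathcal S_t\subset\mathcal S_{s+t}$. If $A_n\in\mathcal S_{t_n}$, $t_n\to t$ and $A_n\to A$ strongly, then $A\in\mathcal S_t$. Hence $\mathcal H$ is a vector space that contains $\mathcal H_0$ and is closed under bounded a.e. convergence.*
2. *If $A\in\mathcal S_t$, $t<T$ and $AP_{T-t}\sigma_0\ne0$, then $\mathcal N(AP_{T-t}\sigma_0)\in\mathcal K_T$.*
3. *The smooth elements of $\mathcal H$ obey (S). So if $h$ is saturating, $\mathcal H$ contains all bounded additive functions.*

*Proof.* (1) To approximate $ABv$, first choose a word $\mathcal W$ that approximates $A$ at $Bv$. Then approximate $B$ at $v$, to an accuracy that is small compared with $1/\|\mathcal W\|$. The statement on limits is a diagonal argument.

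(2) Fix $0<s<T-t$. Choose words $\mathcal W_n$, of durations $t_n\to t$, that approximate $A$ at $P_{T-t-s}\sigma_0$. The words $P_{s+t-t_n}\mathcal W_nP_{T-t-s}$ have duration exactly $T$. Applied to $\sigma_0$, they converge to $P_sAP_{T-t-s}\sigma_0$. Let $s\to0$ and use Lemma 2.2.

(3) Let $\phi\in\mathcal H$ be smooth. By (2), the operator $e^{-\phi/\sqrt\tau}P_\tau e^{\phi/\sqrt\tau}\in\mathcal S_\tau$ equals $e^{A_\tau}$, where
$$A_\tau=\tau\mathcal L_0+\sqrt\tau\big(\nabla\phi\cdot(\nabla-f)+\tfrac12\Delta\phi\big)+\tfrac12|\nabla\phi|^2 .$$
Integration by parts gives $\langle A_\tau v,v\rangle\le C\|v\|^2$ for $\tau\le1$. The Trotter–Kato theorem, with core $C_c^\infty(\Omega)$, shows that $e^{|\nabla\phi|^2/2}\in\mathcal S_0$.

Now assume the hypotheses of (S). For $s>0$,
$$e^{-s|\nabla\phi_1|^2}=e^{-s\sum_i|\nabla\phi_i|^2}\prod_{i>1}e^{s|\nabla\phi_i|^2}\in\mathcal S_0 .$$
So $|\nabla\phi_1|^2\in\mathcal H$. Finally, for any real $s$,
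$$\tfrac12\big|\nabla(\lambda\phi_1+s\psi/\lambda)\big|^2-\tfrac12\lambda^2|\nabla\phi_1|^2\to s\nabla\phi_1\cdot\nabla\psi$$
uniformly as $\lambda\to\infty$. Hence $\nabla\phi_1\cdot\nabla\psi\in\mathcal H$. ∎

### 5.2 Non-gradient drifts

The *Wong graph* has vertices $1,\dots,d$, with an edge $\{i,j\}$ whenever $\omega_{ij}\not\equiv0$.

**Theorem 5.3.** *Let $h$ be saturating, let $T>0$, and let $S$ be a connected component of the Wong graph. Then the marginals of the densities $\pi^y_T$ in the variables $x_S$ are $L^1$ dense in the set of all probability densities on $\prod_{k\in S}I_k$. In particular, if $\omega\not\equiv0$, then $R_T(\varepsilon)=\infty$ for every $\varepsilon<1$.*

*Proof.* **Step 1: moving one coordinate.** Let $b\in C_c^\infty(I_k)$. Let $\phi(x_k)$ be a primitive of $b$, and put $V=-b^2/(2\tau^2)-b'/(2\tau)$. Both functions lie in $\mathcal H$. By Trotter's formula, $e^{\tau(\mathcal L_0+V)}\in\mathcal S_\tau$. By (2),
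$$e^{-\phi/\tau}e^{\tau(\mathcal L_0+V)}e^{\phi/\tau}=\exp\big(\tau\mathcal L_0+b(\partial_k-f_k)\big).$$
The space $C_c^\infty(\Omega)$ is invariant under the group generated by $b(\partial_k-f_k)$, so it is a core. Letting $\tau\to0$, we find that $\mathcal S_0$ contains the operator
$$T_bv(x)=v(\Phi_bx)\exp\Big(-\int_x^{\Phi_bx}f\cdot dx\Big).$$
Here $\Phi_b$ is the time-one flow of $b\,\partial_k$, and the integral is taken along the segment. Since $T_be^\psi T_{-b}=e^{\psi\circ\Phi_b}$, the space $\mathcal H$ is invariant under composition with $\Phi_b$.

**Step 2: loops.** Let $a\in C_c^\infty(I_i)$ and $b\in C_c^\infty(I_j)$, with $i\ne j$. The flows commute. By Green's theorem, $T_aT_bT_{-a}T_{-b}$ is multiplication by
$$\exp\Big(-\int_{x_i}^{(\Phi_ax)_i}\int_{x_j}^{(\Phi_bx)_j}\omega_{ij}\Big).$$
Replace $(a,b)$ by $(a,b)/\sqrt n$, take the $n$-th power, and let $n\to\infty$. The multiplier converges uniformly to $e^{-ab\,\omega_{ij}}$. Since $a$ can be scaled, $a(x_i)b(x_j)\omega_{ij}(x)\in\mathcal H$.

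**Step 3: one edge.** Suppose that $\omega_{ij}(x^*)\ne0$ at some $x^*\in\Omega$. For each $k\ne i,j$, there are flows $\Phi_{b_n}$ that send every point of $I_k$ to $x_k^*$ in the limit. Composing with them, we may freeze these variables at $x^*$ in $\omega_{ij}$.

The frozen function is bounded away from zero on a small open rectangle $Q\ni(x_i^*,x_j^*)$. By Step 2 and the Stone–Weierstrass theorem, $\mathcal H$ contains every $g(x_i,x_j)$ with $g\in C_c(Q)$. Any compact subset of $I_i\times I_j$ can be moved into $Q$ by the flows. So $\mathcal H$ contains $C_c(I_i\times I_j)$, and hence all bounded functions of $(x_i,x_j)$.

**Step 4: a component.** Suppose that $\mathcal H$ contains all bounded functions of $x_{S'}$. Let $\{j,k\}$ be an edge with $j\in S'$ and $k\notin S'$. Take smooth functions $\phi_1=x_jb(x_k)$ and $\psi=\psi(x_{S'})$. By Step 3, both $\phi_1$ and $|\nabla\phi_1|^2$ lie in $\mathcal H$. So (S) gives $b(x_k)\,\partial_j\psi\in\mathcal H$. These functions span a dense subspace of the continuous functions of $(x_{S'},x_k)$. By induction, $\mathcal H$ contains all bounded functions of $x_S$.

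Let $\bar v>0$ be the $x_S$ marginal of $P_T\sigma_0$, and let $p$ be a target density. Let $\phi_n$ be $\log(p/\bar v)$ truncated to $[-n,n]$. Then $e^{\phi_n}\bar v\to p$ in $L^1$ by dominated convergence. Lemma 5.2(2) now gives the density statement.

If $\{i,j\}$ is an edge, choose a target whose $(x_i,x_j)$ marginal has cell masses $\mathrm{Id}/N$ on an $N\times N$ grid. Then (5), with $N\to\infty$, gives $R_T(\varepsilon)=\infty$. ∎

### 5.3 Gradient drifts

For a gradient drift, the loops above have no effect. Instead, we use the observations to confine the coordinates to thin moving tubes, along which $\eta$ accumulates.

**Lemma 5.4.** *Let $f=\nabla U$ and let $h$ be saturating. For each $k$, let $\gamma_k^1,\dots,\gamma_k^{N_k}:[0,T/2]\to I_k$ be step functions that form a nondecreasing or a nonincreasing sequence. Let $c_k(a)>0$ be arbitrary weights. Consider the probability vector proportional to*
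$$\prod_kc_k(a_k)\,\exp\Big(-\frac12\int_0^{T/2}\eta\big(\gamma_1^{a_1}(t),\dots,\gamma_d^{a_d}(t)\big)\,dt\Big).\tag{10}$$
*For every $\delta>0$, there are $p\in\mathcal K_T$ and disjoint intervals $C_k^a\subset I_k$ such that the masses of $p$ on the boxes $\prod_kC_k^{a_k}$ are within $\delta$ of this vector in $\ell^1$.*

*Proof.* Let $v=P_{T/2}\sigma_0$ and fix $x^*\in\Omega$. By an arbitrarily small change in $L^1(0,T/2)$, we may make the paths continuous and strictly ordered, with both endpoints arbitrarily close to $x_k^*$. Surround them by disjoint closed tubes $\{|x_k-\gamma_k^a(t)|\le\theta\}$ inside $I_k$, with $\theta$ small. Let $C_k^a$ be the cross-sections at time $T/2$.

Let $\chi_t(x)$ be the indicator that every coordinate of $x$ lies in one of its tubes at time $t$. It is a product function and a bounded limit of functions $e^\phi$ with $\phi$ additive. So $\chi_t\in\mathcal S_0$. With $\tau=2^{-n}T/2$, the positive operators
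$$\chi_{T/2}P_\tau\cdots\chi_{2\tau}P_\tau\,\chi_\tau P_\tau\,\chi_0\in\mathcal S_{T/2}$$
decrease with $n$. They therefore converge strongly to some $A\in\mathcal S_{T/2}$. By (3) and the Feynman–Kac formula,
$$Av(x)=e^{U(x)}\,\mathbb E\Big[(e^{-U}v)(B_0)\,e^{-\frac12\int_0^{T/2}\eta(B_t)dt};\ \chi_t(B_t)=1\text{ for all }t\Big],$$
where $t\mapsto B_{T/2-t}$ is a Brownian motion started at $x$.

Let $x\in\prod_kC_k^{a_k}$. By continuity, the event says that coordinate $k$ stays in tube $a_k$ for every $k$. Its probability is a product $\prod_k\zeta_k(x_k)$, and $\int_{C_k^a}\zeta_k>0$. On this event, the remaining factors equal $v(x^*)$ times the exponential in (10), up to an arbitrarily small relative error.

Finally, multiply $Av$ by the product function whose $k$-th factor is $c_k(a)/\int_{C_k^a}\zeta_k$ on $C_k^a$, and $1$ elsewhere. This multiplier lies in $\mathcal S_0$. Apply Lemma 5.2(2). ∎

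A *coupling of strength $\kappa>0$* between $x_i$ and $x_j$ consists of a point $x^{00}=x^*\in\Omega$ and values $x_i'\in I_i$, $x_j'\in I_j$ such that
$$\eta(x^{11})-\eta(x^{10})-\eta(x^{01})+\eta(x^{00})=-2\kappa .$$
Here a $1$ in the first place means that $x_i^*$ is replaced by $x_i'$, and a $1$ in the second place means that $x_j^*$ is replaced by $x_j'$. Exchanging $x_j^*$ and $x_j'$ reverses the sign. So a coupling exists exactly when $\eta$ is not additive.

Given a coupling, fix $N$ and $0<\beta\le\kappa T/2$. For $1\le a\le N$, let $\gamma_i^a=x_i'$ for $t<a\beta/(\kappa N)$, and $\gamma_i^a=x_i^*$ afterwards. Define $\gamma_j^b$ in the same way, and keep the other coordinates at $x^*$. The exponent in (10) is then $\beta\min(a,b)/N$, plus terms that depend only on $a$ or only on $b$. The weights can cancel these terms, which leaves the matrix
$$M(a,b)=e^{\beta\min(a,b)/N},\qquad1\le a,b\le N.\tag{11}$$

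**Lemma 5.5.** *Let $N=2r+2$, and let $p$ be the probability vector proportional to (11). Let $q$ be a tensor of TT rank at most $r$ in the variables $(a_1,b_1,\dots,a_\nu,b_\nu)$. Then*
$$\|q-p^{\otimes\nu}\|_{\ell^1}\ge c\min\{\nu/r^2,\,1/r\},$$
*where $c>0$ depends only on $\beta$.*

*Proof.* Let $\partial$ be the $(N-1)\times N$ first difference matrix, whose operator norm is at most $2$. The matrix $\partial M\partial^{\mathsf T}$ is diagonal, with entries at least $\beta/N$. Hence, for every $Q$ of rank at most $r$,
$$4\|M-Q\|_*\ge(N-1-r)\beta/N=\beta/2.\tag{12}$$

Work under the probability $p^{\otimes\nu}$. Put $\xi=q/p^{\otimes\nu}-1$ and $\epsilon=\mathbb E|\xi|$, so that $\epsilon$ is the error to be bounded. Let $\xi_t$ be the conditional expectation of $\xi$ given the first $t$ pairs.

Fix the first $t-1$ pairs so that $|\xi_{t-1}|\le1/N$, and regard $Y=\xi_t-\xi_{t-1}$ as a matrix in $(a_t,b_t)$. The entrywise product $M\circ(1+\xi_{t-1}+Y)$ is proportional to a slice of a marginal of $q$. So it has rank at most $r$, and (12) gives $\|M\circ Y\|_*\ge\beta/16$.

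Split the entries of $Y$ according to whether $|Y|>1/N$. Bound the nuclear norm of the first part by its $\ell^1$ norm, and that of the second part by $\sqrt N$ times its Frobenius norm. This gives
$$\frac\beta{16}\le e^\beta\big(\Sigma+\sqrt\Sigma\big),\qquad\Sigma=\sum_{a,b}\min\{|Y(a,b)|,\ NY(a,b)^2\}.$$
Hence $\Sigma\ge c$.

Let $\Psi(s)=\sqrt{s^2+N^{-2}}-N^{-1}$. This function is convex, $0\le\Psi(s)\le|s|$, and $\Psi''\ge5^{-3/2}N$ on $[-2/N,2/N]$. So for $|s|\le1/N$,
$$\Psi(s+Y)-\Psi(s)-\Psi'(s)Y\ge c\min\{|Y|,NY^2\}.$$
For all other $s$, the left side is nonnegative. Since $(\xi_t)$ is a martingale and $p\ge e^{-\beta}N^{-2}$, we obtain
$$\mathbb E\Psi(\xi_t)-\mathbb E\Psi(\xi_{t-1})\ge cN^{-2}\,\mathbb P(|\xi_{t-1}|\le1/N)\ge cN^{-2}(1-N\epsilon).$$
Summing over $t$ gives $\epsilon\ge c\nu N^{-2}(1-N\epsilon)$. So either $\epsilon\ge1/(2N)$ or $\epsilon\ge c\nu/(2N^2)$. ∎

**Theorem 5.6.** *Let $f=\nabla U$ and let $h$ be saturating.*

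1. *If $\eta$ is not additive, then $R_T(\varepsilon)\ge c\,\varepsilon^{-1/2}$ for some $c>0$ independent of $\varepsilon$.*
2. *Let Assumption 4.3 hold. Suppose that for each $k<n$ there is a coupling of strength at least $\kappa$ between a coordinate of $z_k$ and a coordinate of $z_{k+1}$. Then*
$$R_T(\varepsilon)\ge c\min\{(d/\varepsilon)^{1/2},\,1/\varepsilon\},$$
*where $c>0$ depends only on $d_0$, $\kappa$ and $T$. For $\varepsilon\le1/d$ this matches Theorem 4.4, up to the factor $\exp(C\sqrt{\Lambda\log\Lambda})$.*

*Proof.* Suppose that $r=R_T(\varepsilon)$ is finite, and put $N=2r+2$. For (1), use one coupling, of strength $\kappa$ say, and put $\nu=1$.

For (2), use the couplings at $k=1,4,7,\dots$. Their number is $\nu\ge n/4\ge d/(4d_0)$. The $k$-th coupling involves only $\eta_k$, so all of them can be given a common base point. The blocks $z_3,z_6,\dots$ stay fixed. Hence no term of $\eta$ involves moving coordinates from two different pairs.

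In both cases take $\beta=\kappa T/2$. By Lemma 5.4, there are elements of $\mathcal K_T$ whose box masses are arbitrarily close to $p^{\otimes\nu}$. Integration over boxes does not increase the rank or the error. So Lemma 5.5 gives $\varepsilon\ge c\min\{\nu/r^2,1/r\}$. Solving for $r$ proves both claims. ∎

### 5.4 Long time behaviour

**Theorem 5.7.** *Let $h$ be saturating, and suppose that $\omega\not\equiv0$ or that $\eta$ is not additive. Let $y_t=\int_0^tg_s\,ds+w_t$, where $w$ is a Brownian motion for a filtration $(\mathcal F_t)$, and $g$ is bounded and progressively measurable. Then, almost surely,*
$$\limsup_{t\to\infty}r_\varepsilon(\pi^y_t)=\infty\qquad\text{for every }\varepsilon<1 .$$

This covers the observations in (1), when $h$ is extended to a bounded function on $\mathbb R^d$.

*Proof.* Fix $r$ and $\varepsilon$. We first find $T$ such that, for every initial density, some path satisfies
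$$\operatorname{dist}_{L^1}(\pi_T^y,\mathcal T_r)>\varepsilon.\tag{13}$$
If $\omega\not\equiv0$, any $T$ works by Theorem 5.3. Otherwise, choose $N$ with $1-r/N>\varepsilon$. A change of weights turns (11) into $e^{-\beta|a-b|/(2N)}$, which tends to $\mathrm{Id}$ as $\beta=\kappa T/2\to\infty$. So Lemma 5.4 and (5) give (13) for a large $T$ that does not depend on the initial density.

Lemma A.1 provides a compact set $\mathcal C\subset L^2$ of densities such that $\pi^y_{t+1}\in\mathcal C$ whenever $\sup_{s\le1}|y_{t+s}-y_t|\le1$. By Lemma 2.2, condition (13) is open in the pair consisting of the initial density and the path. Hence $\mathcal C$ is covered by finitely many relatively open sets $O_i$, with nonempty open sets of paths $\mathcal Y_i$, such that (13) holds on each $O_i\times\mathcal Y_i$.

Let $\mathbb W$ be Wiener measure on $[0,T']$, and let $\mathcal Y$ be a Borel set of paths. Girsanov's theorem and the Cauchy–Schwarz inequality give
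$$\mathbb P\big(y_{t+\cdot}-y_t\in\mathcal Y\mid\mathcal F_t\big)\ge e^{-T'\|g\|_\infty^2}\,\mathbb W(\mathcal Y)^2 .$$
Apply this on $[t,t+1]$, and then on $[t+1,t+1+T]$ with an index $i$ such that $\pi^y_{t+1}\in O_i$. We obtain
$$\mathbb P\big(r_\varepsilon(\pi^y_{t+1+T})>r\mid\mathcal F_t\big)\ge p_0>0,$$
with $p_0$ independent of $t$. By the conditional Borel–Cantelli lemma, the rank exceeds $r$ at infinitely many multiples of $T+1$. Finally, intersect over all $r$ and all rational $\varepsilon$. ∎

## 6 Examples

### 6.1 Saturating sensors

The sensor $h$ is saturating if, for each $k$, it contains one of the following pairs of channels. The channels may have any nonzero gains, and further additive channels may be present.

* **$\cos\lambda x_k$ and $\sin\lambda x_k$, with $0<\lambda|I_k|<2\pi$.** The squared gradients sum to $\lambda^2$. So $\mathcal H_\infty$ is invariant under $\cos(\lambda x_k)\partial_k$ and $\sin(\lambda x_k)\partial_k$. It therefore contains all trigonometric polynomials in $\lambda x_k$.
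* **$x_k$ and a polynomial in $x_k$ of degree at least four.** Taking $\phi_1=x_k$ gives invariance under $\partial_k$, and hence all polynomials of degree at most four. Taking $\phi_1=x_k^3$ then gives invariance under $x_k^2\partial_k$, and hence all polynomials.
* **$x_k$ and $x_k^2+\cos x_k$.** Differentiation gives $\sin x_k$, $\cos x_k$ and $x_k^2$. Taking $\phi_1=x_k^2$ gives invariance under $x_k\partial_k$. This yields $\operatorname{Re}(P(x_k)e^{ix_k})$ for every complex polynomial $P$, and these functions are dense.

We now turn to the two test problems of [14]. Their noise covariances are multiples of the identity, and can be removed by rescaling time and $y$.

### 6.2 Cubic sensor

Here $f(x)=Bx+\sin x$ and $h_k=x_k^3$.

Suppose first that $B$ is symmetric and tridiagonal, with a constant off-diagonal entry $b\ne0$, and that $\sigma_0$ is a product. Then Assumption 4.3 holds with $d_0=2$ for $d\ge3$. So rank $(d/\varepsilon)^{1/2+o(1)}$ suffices for every path. Since $\partial_k\partial_{k+2}\eta=2b^2$, this is sharp for $\varepsilon\le1/d$ once phase channels are added.

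In [14] the matrix $B$ is bidiagonal, and $\omega_{k,k+1}$ is a nonzero constant. The Wong graph is connected. After phase channels are added, however weak, the filtering densities at any time $T>0$ are dense in the set of all densities on the cube.

The cubic sensor alone is not saturating, because $\mathcal H_\infty=\mathcal H_0$. Our theorems do not decide whether $R_T$ is finite for the bidiagonal drift with this sensor alone.

### 6.3 Multi-mode problem

Here $d=3$ and $h_k=x_k^2+\cos x_k$. The entries $\omega_{12}$ and $\omega_{23}$ are nonzero multiples of $\cos x_2$ and $\cos x_3$. If the channels $x_k$ are added, the sensor becomes saturating, and Theorems 5.3 and 5.7 apply.

For contrast, take the Beneš drift $f=\nabla\log\cosh(x_1+x_2)$ in dimension two. It couples the coordinates, but $|f|^2+\operatorname{div}f=2$. With a product initial density and sensors that each depend on one coordinate, its ranks are bounded uniformly in the path and in time.

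## 7 Conclusions

For saturating additive sensors and a product initial density, the low rank of the PR-DMZ solution is pathwise robust exactly when the drift is a gradient. The rank then grows like $\varepsilon^{-1/2}$ up to logarithms, unless $\eta$ is additive. One rank serves for all times exactly when $\omega\equiv0$ and $\eta$ is additive. In every other case, a filter whose rank is kept fixed makes $L^1$ errors arbitrarily close to $1$, or larger, infinitely often along almost every record.

These results concern approximability. They do not provide an algorithm, and the paths behind the lower bounds may be very rare. We have not determined the exact logarithmic factor for $d\ge3$, the sharp rate for $d\gg1/\varepsilon$, or the behaviour of non-gradient models with non-saturating sensors.

## Appendix A. A compactness estimate

**Lemma A.1.** *The solution of (4) never vanishes identically. If $\sup_{t\le1}|y_t|\le1$, then $\|\pi^y_1\|_{H^1}\le C$, where $C$ does not depend on $\sigma_0$ or $y$.*

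*Proof.* Write $I_k=(\alpha_k,\alpha_k+\pi/\lambda_k)$, and put
$$s_k=\sin\lambda_k(x_k-\alpha_k),\qquad\psi=\prod_ks_k^2,\qquad\mu(t)=\int u\psi .$$
We have $\frac12(s_k^2)''=(s_k')^2-\lambda_k^2s_k^2$ and $|F_k(s_k^2)'|\le(s_k')^2+F_k^2s_k^2$. Therefore
$$\mu'=\int u\Big(\tfrac12\Delta\psi-F\cdot\nabla\psi+(J-\operatorname{div}F)\psi\Big)\ge-C\mu .$$
This proves the first claim. When $|y|\le1$, all constants in this proof are uniform.

Since $\psi^{-2/5}$ is integrable, Hölder's inequality gives $\|u\|_1\le C\mu^{1/6}\|u\|_2^{5/6}$. Combine this with Nash's inequality $\|u\|_2^{1+2/d}\le C\|\nabla u\|_2\|u\|_1^{2/d}$. For $q=\|u\|_2^2/\mu^2$, we obtain
$$\|\nabla u\|_2^2/\mu^2\ge c\,q^{1+1/(3d)} .$$
The energy inequality $(\|u\|_2^2)'\le-\|\nabla u\|_2^2+C\|u\|_2^2$ now gives
$$q'\le-c\,q^{1+1/(3d)}+Cq .$$
Thus $q(1/2)\le C$, whatever $q(0)$ is. By parabolic smoothing,
$$\|u(1)\|_{H^1}\le C\|u(1/2)\|_2\le C\mu(1/2)\le C\mu(1)\le C\|u(1)\|_1 .$$
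Multiplication by $e^{h\cdot y_1}$ and normalization finish the proof. ∎
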